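# A Sharp Subsidy Threshold for Correlated Routing in Multi-Team Road Traffic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-team road traffic game of Pedram and Tanaka when its $N$ drivers receive private route recommendations before departure. The log-population tax, taken here with nonnegative weights and regularized on empty links, pays drivers for using underpopulated roads. We ask how much a routing app can make the operator pay when no driver wishes to disobey. Let $w$ be the number of routes needed to cover the time-expanded network, and let $\rho$ be the spectral radius of the normalized cross-team weights. For teams with a common origin, the largest expected subsidy per driver is bounded if $(w-1)\rho<1$ and has order $\log N$ if $(w-1)\rho>1$. The same threshold holds for arbitrary origins on connected two-way networks with waiting, bounded costs and a long enough horizon. An invertible tax matrix is safe on every network exactly when it is triangular after relabeling the teams.

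## I. Introduction

Routing apps advise large numbers of drivers at once, and so they can correlate the drivers' choices. A Traffic System Operator (TSO) whose tolls can become rewards should therefore ask whether such an app can exploit them.

The log-population tax was introduced in [2], [3], where the mean-field equilibrium (MFE) of the resulting game is obtained from a linear system. Pedram and Tanaka [1] extended it to several teams through a matrix $A$ of weights. They computed an MFE for invertible $A$ and left the choice of $A$ open. Tomar and Tanaka [4] recently linearized a continuous-time game with the same coupling. These works assume that the players randomize independently.

Private recommendations are modeled by correlated equilibria [5] and their coarse version [6]. In games with a smooth convex potential, correlation only mixes Nash equilibria [7]. Koessler, Scarsini and Tomala [8] proved the corresponding limit theorem for large populations with continuous costs, and showed by example that it can fail without a convex potential. The value of correlation can be unbounded over classes of finite congestion games [9], and optimal or competing mediators are studied in [10], [11]. The multi-team tax is unbounded and in general has no potential, and these results do not say when it can be exploited.

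In this paper, we show that for teams with a common origin the dividing line is $(w-1)\rho=1$. Above it, an app can secretly choose a link, keep one team away from it, and send other teams there to collect the reward. This scheme is an exact correlated equilibrium of the finite game, and it costs the TSO order $N\log N$. Below the line, even coarse correlated equilibria cost only $O(N)$. On the line, with irreducible weights and $w\ge3$, the worst case is of order $N\log N/\log\log N$. Both positive definite matrices simulated in [1] are above the line as soon as $w\ge3$.

Section II sets up the game. Section III establishes the threshold, extends it to different origins on two-way networks, and identifies the matrices that are always safe. Section IV gives an example and Section V concludes.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph, with loops allowed, in which every node has an outgoing link. Team $l\in\{1,\dots,L\}$ has $N_l$ drivers, who start at a node $o_l$ and travel for $T$ steps. We let $N=\sum_lN_l\to\infty$, with each $N_l/N$ tending to a positive limit. Constants in $O(\cdot)$ may depend on the remaining data of the game, but not on $N$ or on the equilibrium.

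### A. Routes and policies

A *site* is a pair $(i,t)$ with $i\in\mathcal V$ and $0\le t\le T$. An *arc* $e=(i,j,t)$, with $(i,j)\in\mathcal E$ and $t<T$, leads from $e^-=(i,t)$ to $e^+=(j,t+1)$. A *route* of team $l$ is a path of $T$ arcs from $(o_l,0)$. Let $\mathcal P_l$ be the set of these routes and $\mathcal A_l$ the set of their arcs. The *width* $w$ is the least number such that each $\mathcal A_l$ can be covered by $w$ routes from $\mathcal P_l$, with repetitions allowed.

As in [1], drivers commit at time $0$. A *policy* $Q_l$ assigns to each reachable site a probability distribution on its outgoing arcs. For a path $p$, we write $Q_l(p)$ for the product of the $Q_l(e)$ along $p$. Other functions of arcs are extended to paths by summation. We put $\log Q_l(e)=0$ for $e\notin\mathcal A_l$.

### B. Cost functions

Let $K_m^e$ and $K_m^v$ count the drivers of team $m$ on arc $e$ and at site $v$. A subscript $-n$ means that driver $n$ is left out. On arc $e$, driver $n$ of team $l$ pays a travel cost $C_l(e)$, which may encode her destination, and the tax

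$$\sum_m a_{lm}\Big(\log\frac{1+K^e_{m,-n}}{1+K^{e^-}_{m,-n}}-\log R(e)\Big),\tag{1}$$

where $R>0$ is the nominal policy. Her total cost is denoted by $J_n$, and her *subsidy* is minus her total tax. We abbreviate $c_l(e)=C_l(e)-\sum_ma_{lm}\log R(e)$.

The term $m=l$ in (1) is exactly that of [1]. For $m\ne l$ we have added one to both counts. Without some such correction, the tax is $-\infty$ whenever $a_{lm}>0$ and team $m$ visits $e^-$ but avoids $e$. At a branching site, this has positive probability even under the MFE.

We assume $a_{ll}>0$ and $a_{lm}\ge0$. Let $A_v$ be the principal submatrix of $A=(a_{lm})$ indexed by the teams that can reach $v$. We assume that every $A_v$ is invertible. For a common origin, this just says that $A$ is invertible. Define $B=(b_{lm})$ by

$$b_{ll}=0,\qquad b_{lm}=a_{lm}/a_{ll}\quad(m\ne l),$$

and let $\rho$ be its spectral radius.

### C. Recommendations

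The app draws a profile of routes $(p_n)$ from a publicly known lottery and shows each driver only her own route. Define the *slack*

$$\sigma_n(p,p')=\mathbb E\big[1_{\{p_n=p\}}\big(J_n(p',p_{-n})-J_n(p,p_{-n})\big)\big].$$

**Definition 1.** The lottery is a *correlated equilibrium* (CE) if all slacks are nonnegative. It is a *coarse correlated equilibrium* (CCE) if $\sum_p\sigma_n(p,p')\ge0$ for all $n$ and $p'$.

Let $S_N$ and $\bar S_N$ be the largest expected subsidy per driver over CE and over CCE, respectively. Every CE is a CCE, so (1) gives $S_N\le\bar S_N=O(\log N)$.

## III. Main Results

### A. Large population limit

Given arc costs $\tilde c$, put $V=0$ at time $T$ and work backward. At a site $v$, with vectors indexed by the teams that can reach $v$ and with $e$ ranging over its outgoing arcs, set

$$W(e)=\exp\big(-A_v^{-1}(\tilde c(e)+V(e^+))\big),\quad Z=\sum_eW(e),\quad Q(e)=\frac{W(e)}Z,\quad V(v)=-A_v\log Z.\tag{2}$$

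The exponential, logarithm and quotient act componentwise. Since $A_v\log Q(e)=V(v)-\tilde c(e)-V(e^+)$, every path $p$ from $v$ to time $T$ satisfies

$$\tilde c_l(p)+\sum_ma_{lm}\log Q_m(p)=V_l(v)\tag{3}$$

for each team $l$ that can reach $v$.

Write $Q^*,V^*$ for the output when $\tilde c=c$. For a common origin, $Q^*$ is the MFE of [1, Algorithm 1]. For different origins, (2) merely omits the teams that cannot be present.

**Lemma 1.** Suppose that drivers independently follow policies $Q_m$ under which each arc of $\mathcal A_m$ is used with probability at least $q>0$. Then the expected cost of $e\in\mathcal A_l$ to a driver of team $l$ is

$$c_l(e)+\sum_ma_{lm}\log Q_m(e)+O\big(1/(Nq)\big),$$

uniformly in the policies.

*Proof.* If $K$ is binomial with parameters $(n,a)$, then $\mathbb E(1+K)^{-1}\le1/((n+1)a)$. Jensen's inequality, used twice, gives
$$\log(na)\le\mathbb E\log(1+K)\le\log(1+na)\le\log(na)+1/(na).$$
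Apply this to both counts in (1). If $e\notin\mathcal A_m$, both counts vanish. ∎

### B. Auxiliary steering problem

We first show that an app can redistribute traffic across a cut while keeping drivers exactly indifferent about the rest of their routes.

**Definition 2.** Arcs $e_1,\dots,e_w$ form a *gate* with base time $t_0$ if the following conditions hold.

- Every route $p$ of every team contains exactly one of them, denoted by $e_{k(p)}$.
- All teams can reach the same set $U$ of sites at time $t_0$.
- Every $e_k$ can be reached from every site of $U$.

Let $y_l^*(k)$ be the probability of using $e_k$ under $Q_l^*$, and let $y_l^*(k|v)$ be this probability when starting from $v\in U$. Put

$$\nu_l(p)=\frac{Q_l^*(p)}{y_l^*(k(p))},\qquad \epsilon=\max_{l,\,k,\,v\in U}\Big|\log\frac{y_l^*(k|v)}{y_l^*(k)}\Big|.$$

**Lemma 2.** There is a constant $\Lambda$, depending only on $A$ and $t_0$, with the following property. Fix a gate and let $N$ be large. Let $y_1,\dots,y_L$ be probability vectors on $\{1,\dots,w\}$ with entries at least $(\log N)/N$. Then there are policies $Q_l$ such that, for all $l$ and $p\in\mathcal P_l$,

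$$\Big|\log\frac{Q_l(p)}{y_l(k(p))\,\nu_l(p)}\Big|\le\Lambda\epsilon+O(1/\log N).\tag{4}$$

When the other drivers follow these policies independently, the expected cost of $p$ in the $N$-driver game is exactly

$$\bar V_l+\sum_ma_{lm}\log\frac{y_m(k(p))}{y_m^*(k(p))},\tag{5}$$

where $\bar V_l=O(1)$ does not depend on $p$. The bounds are uniform in $y$.

*Proof.* See Appendix A. ∎

Now suppose that $\rho>0$ and $w\ge2$. By the Perron–Frobenius theorem, there is a probability vector $\theta$ with $B\theta=\rho\theta$. Its support $I$ has at least two elements, because $B$ has zero diagonal. Put $\delta=(\log N)/N$ and $\eta=1/\log N$.

The *withholding lottery* secretly draws a pair $(m,j)\in I\times\{1,\dots,w\}$ with probability $\theta_m/w$ and sets the following targets.

- Team $m$ has $y_m(j)=\delta$, with the remaining mass spread equally.
- Each team $l\in I\setminus\{m\}$ has $y_l(j)=1-\eta$, with the remaining mass spread equally.
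- Each team $l\notin I$ has $y_l=y_l^*$.

Routes are then drawn independently from the policies of Lemma 2.

**Lemma 3.** Under this lottery, a driver $n$ of team $l$ has expected subsidy $\rho a_{ll}\theta_l\log N+O(\log\log N)$. Her slack $\sigma_n(p,p')$ is zero if $l\notin I$ or $k(p)=k(p')$. Otherwise,

$$\sigma_n(p,p')\ge\frac{a_{ll}\theta_l\nu_l(p)}w\Big(\rho e^{-\Lambda\epsilon}-\frac{e^{\Lambda\epsilon}}{w-1}\Big)\log N-O(\log\log N).\tag{6}$$

*Proof.* Given $(m,j)$, her recommendation is independent of the other routes, so (5) applies. If $l\notin I$, the equation $(B\theta)_l=0$ forces $a_{lm}=0$ for all $m\in I$, and (5) is constant in $p$. For any team, (5) depends on $p$ only through $k(p)$. This proves both claims about zero slack.

Given $(m,j)$, expression (5) equals
$$-a_{lm}1_{\{k(p)=j\}}\log N+O(\log\log N).\tag{7}$$
Let $l\in I$ and $k=k(p)\ne k'=k(p')$. We use (4) to estimate the contributions of the leading term of (7) to the slack, in units of $\nu_l(p)(\log N)/w$ and up to errors $O(1/\log N)$.

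- The draws $(m,k)$ with $m\ne l$ contribute at least $e^{-\Lambda\epsilon}\sum_{m\ne l}a_{lm}\theta_m=e^{-\Lambda\epsilon}\rho a_{ll}\theta_l$.
- The draw $(l,k')$ contributes at least $-e^{\Lambda\epsilon}a_{ll}\theta_l/(w-1)$.
- The draws $(l,k)$ and $(m,k')$ with $m\ne l$ recommend $p$ with probability $O(1/\log N)$, and are absorbed in the error.

The other draws contribute nothing, which proves (6).

Finally, given $(m,j)$, a driver of team $l\in I$ uses $e_j$ with probability $1-O(\eta)$ if $l\ne m$, and with probability $O(\delta)$ if $l=m$. Averaging (7) gives the subsidy, because travel costs are bounded. ∎

### C. The subsidy threshold

For the upper bounds, define

$$f_l(e)=\frac{K_l^e}{N_l},\qquad x_l(e)=\log\frac{1+K_l^{e^-}}{1+K_l^e}\ge0,\qquad u_l(e)=\sum_mb_{lm}x_m(e),\qquad X_l=\sum_ex_l(e).$$

Fix $w$ routes covering $\mathcal A_l$, and let $\mu_l(e)$ be the number of them that contain $e$. Then $\mu_l\ge f_l$, so
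$$D_l=\sum_e\big(\mu_l(e)-f_l(e)\big)u_l(e)$$
is a sum of nonnegative terms.

**Lemma 4.** In every CCE, the expected subsidy per driver is $O(1+\sum_l\mathbb EX_l)$, and

$$\mathbb E[X_l+D_l]\le(w-1)(B\,\mathbb EX)_l+O(1)\qquad\text{for all }l.\tag{8}$$

*Proof.* Suppose that a driver of team $l$ switches to $p\in\mathcal P_l$, and let $e\in p$. If her original route misses $e^-$, the logarithm of her own team's ratio in (1) is $-x_l(e)$. Otherwise it is at most $-x_l(e)+1/K_l^{e^-}$, and there are $K_l^{e^-}$ drivers of this kind. Averaging the CCE inequalities over team $l$ therefore gives

$$\mathbb E\sum_ef_l(e)\Big(\frac{c_l(e)}{a_{ll}}+\log\frac{K_l^e}{K_l^{e^-}}-u_l(e)\Big)\le\mathbb E\Big[\frac{c_l(p)}{a_{ll}}-x_l(p)-u_l(p)\Big]+\frac T{N_l}.\tag{9}$$

Terms with $f_l(e)=0$ are omitted. The quantity $\sum_ef_l(e)\log(K_l^{e^-}/K_l^e)$ is a sum of $T$ conditional entropies, so it lies in $[0,T\log|\mathcal V|]$. Hence the average subsidy of team $l$ is $a_{ll}\sum_ef_l(e)u_l(e)+O(1)$, which gives the first claim.

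By the same bound, (9) implies
$$\mathbb E[x_l(p)+u_l(p)]\le\mathbb E\sum_ef_l(e)u_l(e)+O(1).$$
Sum over the $w$ covering routes and subtract $\mathbb E\sum_ef_l(e)u_l(e)$ from both sides. Since $X_l\le\sum_e\mu_l(e)x_l(e)$ and $\sum_ef_l(e)u_l(e)\le(BX)_l$, we obtain (8). ∎

**Theorem 1.** Suppose that the teams have a common origin.

1. If $(w-1)\rho<1$, then $\bar S_N=O(1)$. This part also holds for different origins.
2. If $(w-1)\rho>1$, then $S_N=\Theta(\log N)$. For all large $N$, a withholding lottery is a CE attaining this order.
3. If $(w-1)\rho=1$, $B$ is irreducible and $w\ge3$, then $\bar S_N=O(\log N/\log\log N)$. For every such $A$ and $w$, there is a one-step game with $w$ routes in which $S_N=\Theta(\log N/\log\log N)$.

*Proof.* In part 1, the matrix $\mathrm{Id}-(w-1)B$ has a nonnegative inverse, given by its Neumann series. Thus (8) yields $\mathbb EX=O(1)$, and Lemma 4 bounds the subsidy.

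For part 2, we use the min-flow max-cut theorem [12, Ch. 14]. In an acyclic digraph with one source and one sink, the least number of source–sink paths covering all arcs equals the largest size of a directed cut. Here a directed cut consists of the arcs leaving a vertex set that contains the source, omits the sink, and is entered by no arc.

Apply this to the reachable sites, after merging those at time $T$. Every route crosses a directed cut exactly once, so a largest cut is a gate with $t_0=0$. The set $U$ is a single site, and hence $\epsilon=0$. The right side of (6) is then positive for large $N$, and Lemma 3 proves the claim.

Part 3 is proved in Appendix B. ∎

The threshold does not depend on the travel costs or the nominal policy, so the TSO cannot move it by adjusting $R$. Moreover, the subsidy in part 2 rewards congestion: all but one of the teams in $I$ send almost all their drivers along the same arc.

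### D. Teams with different origins

**Theorem 2.** Let $\mathcal G$ be connected, with at least two nodes, a loop at every node, and the reverse of every link. Let the origins be arbitrary, and let the costs $c_l(i,j,t)$ be given and uniformly bounded for all $t\ge0$.

1. If $(|\mathcal E|-1)\rho<1$, then $\bar S_N=O(1)$ for every $T$.
2. If $(|\mathcal E|-1)\rho>1$, then $S_N=\Theta(\log N)$ for every sufficiently large fixed $T$.

*Proof.* Each node has equal in-degree and out-degree, so all arcs can be partitioned into $|\mathcal E|$ paths from time $0$ to time $T$. Each path meets $\mathcal A_l$ in a final segment, which, if nonempty, extends backward to a route. Hence $w\le|\mathcal E|$, and part 1 follows from Theorem 1.

Let $d$ be the diameter of $\mathcal G$ and let $T\ge2d+1$. All $|\mathcal E|$ arcs at time $T-1$ are reachable, so $w=|\mathcal E|$. They form a gate with $t_0=d$. Since $\Lambda$ does not depend on $T$, Lemma 3 proves part 2 once we show that $\epsilon\to0$ as $T\to\infty$.

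Fix $l$. Let $\Pi$ be the product, over $d\le t<T-1$, of the matrices with entries $\exp(-(A^{-1}c(i,j,t))_l)$ on links and zero elsewhere. By (3), for $v=(i,d)$ the vector $y_l^*(\cdot|v)$ is proportional to $(\Pi_{i,i_k}\omega_k)_k$. Here $i_k$ is the initial node of $e_k$, and $\omega_k>0$ does not depend on $i$.

For a positive matrix $P$, put
$$\Delta(P)=\max_{i,i',j,j'}\log\frac{P_{ij}P_{i'j'}}{P_{ij'}P_{i'j}}.$$
Birkhoff's theorem [13] gives $\Delta(PP')\le\tanh(\Delta(P)/4)\,\Delta(P')$. Group the factors of $\Pi$ into blocks of length between $d$ and $2d$. The entries of each block lie between positive constants independent of $T$, so $\Delta(\Pi)\to0$.

For $v,v'\in U$ we have $y_l^*(k|v)\,y_l^*(j|v')\le e^{\Delta(\Pi)}y_l^*(k|v')\,y_l^*(j|v)$. Summing over $j$ gives $y_l^*(k|v)\le e^{\Delta(\Pi)}y_l^*(k|v')$. Since $y_l^*(k)$ is an average of these conditional probabilities, $\epsilon\to0$. ∎

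### E. Tax matrices that are safe on every network

The condition $\rho=0$ means that the directed graph of $B$ has no cycle. Equivalently, $A$ is triangular after relabeling the teams.

**Theorem 3.** If $\rho=0$, then $\bar S_N=O(1)$ on every network and for all origins. Moreover, along every sequence of CCE, each $f_l(e)$ converges in probability to the probability of using $e$ under $Q_l^*$. If $\rho>0$ and $A$ is invertible, both conclusions fail, already for CE, in some one-step game with a common origin.

*Proof.* See Appendix C. ∎

## IV. Numerical Illustration

Take the weights $a_{11}=a_{22}=3$ and $a_{12}=a_{21}=2$ from [1], for which $\rho=2/3$. Consider a one-step game with ten links out of a common origin, zero travel costs and uniform $R$. The MFE is uniform, and its limiting subsidy is zero.

The app picks a team and a link uniformly at random. Drivers of that team are sent to the link with probability $\delta$, and drivers of the other team with probability $1/2$. The remaining mass is spread equally. Put $\alpha=\log\frac{1-\delta}{9\delta}$ and $\beta=\log9$. As $N\to\infty$, the expected loss from disobeying, given any recommendation, tends to

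$$\tfrac1{18}\big[4(2\alpha-3\beta)-(1-10\delta)(3\alpha-2\beta)\big].$$

| $\delta$ | Limiting loss from disobeying | Limiting subsidy per driver |
|---|---|---|
| $10^{-3}$ | 0.09 | 1.92 |
| $10^{-4}$ | 0.73 | 3.07 |
| $10^{-5}$ | 1.37 | 4.22 |

The losses are positive, so by Lemma 1 each row is an exact CE for large $N$. Secrecy is essential, since a withheld driver who knew the chosen link would move to it.

## V. Conclusion and Future Work

For a common origin, and for two-way networks as in Theorem 2, the multi-team log-population tax can be exploited without bound when $(w-1)\rho>1$ and cannot when $(w-1)\rho<1$. This gives a design rule for the weights left unspecified in [1]. For two teams, the rule is $(w-1)^2a_{12}a_{21}<a_{11}a_{22}$.

We have not determined the threshold for different origins on general directed graphs. For a common origin, the equality case remains open when $B$ is reducible or $w=2$, which can occur only with three or more teams. Drivers who observe traffic and revise their routes during the trip also remain to be studied.

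## Appendix

### A. Proof of Lemma 2

Put $z_m=y_m/y_m^*$ and $\tau_l(e_k)=\sum_ma_{lm}\log z_m(k)$, with $\tau=0$ off the gate. For an array $r=(r_l(e))_{l,\,e\in\mathcal A_l}$ with $\|r\|_\infty\le1$, let $Q^r,V^r$ be the output of (2) for $\tilde c=c-\tau+r$.

First take $r=0$ and $v\in U$. A path $p$ from $v$ to time $T$ contains exactly one gate arc. Multiplying (3) by $A^{-1}$ decouples the teams, as in [4]. Comparing the cases $\tilde c=c-\tau$ and $\tilde c=c$, and using $\sum_pQ_m^0(p)=1$, we get

$$Q_m^0(p)=Q_m^*(p)\frac{z_m(k(p))}{h_m(v)},\qquad V^0(v)=V^*(v)-A\log h(v),$$

where
$$h_m(v)=\sum_ky_m(k)\frac{y_m^*(k|v)}{y_m^*(k)}\in[e^{-\epsilon},e^\epsilon].$$

The logarithm of a sum of exponentials is $1$-Lipschitz in the maximum norm. Hence each step of (2), viewed as a map from costs and continuation values to $(\log Q,V)$, is globally Lipschitz with a constant depending only on $A$. Since $\tau=0$ before time $t_0$, the values of $\log Q^0$ and $V^0$ before that time differ from $\log Q^*$ and $V^*$ by at most $\epsilon$ times a constant depending on $A$ and $t_0$. Applying the Lipschitz bound also to the perturbation $r$ gives, for every route,

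$$\Big|\log\frac{Q_m^r(p)}{Q_m^*(p)z_m(k(p))}\Big|\le\Lambda\epsilon+O(\|r\|_\infty),\qquad V_m^r(o_m,0)=O(1),\tag{10}$$

uniformly in $y$. In particular, every route has probability at least a constant times $(\log N)/N$.

Let $\Phi(r)$ be the array of error terms in Lemma 1 for the policies $Q^r$. The map $\Phi$ is continuous and satisfies $\|\Phi(r)\|_\infty=O(1/\log N)$. For large $N$, Brouwer's theorem therefore gives a fixed point $r=\Phi(r)$. At this point, (10) becomes (4). By (3), the exact expected cost of $p$ is

$$c_l(p)+r_l(p)+\sum_ma_{lm}\log Q_m^r(p)=V_l^r(o_l,0)+\tau_l(e_{k(p)}),$$

which is (5). ∎

### B. Proof of Theorem 1, part 3

**Upper bound.** Use the same $w$ covering routes for all teams, with multiplicity $\mu$, and put $D=\sum_lD_l$. Multiplying (8) by a positive left Perron vector of $B$ cancels the terms in $X$, so $\mathbb ED=O(1)$.

Let $s=\max_{m,e}x_m(e)$, and let $b$ be the least positive entry of $B$. We claim that, for large $N$, every route profile with $s>1$ satisfies

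$$D\ge bh,\qquad\text{where }h=\frac{\log s}{2T}.\tag{11}$$

This gives $\mathbb E\log(1+s)=O(1)$. Since $s\le\bar s:=\log(1+N)$, concavity gives $s\le\bar s\log(1+s)/\log(1+\bar s)$. Thus $\mathbb Es=O(\log N/\log\log N)$, and Lemma 4 yields the bound.

To prove (11), suppose that $D<bh$. Write $s=x_m(e)$, and use irreducibility to choose $l,l'$ with $b_{lm}>0$ and $b_{l'l}>0$. Put $H=\{e':x_l(e')\ge h\}$. From $D_{l'}<bh$ we get
$$\sum_{e'\in H}\big(\mu(e')-f_{l'}(e')\big)<1.$$
Consequently $\mu=1$ on $H$, and some driver of team $l'$ uses every arc of $H$. Call her route $\hat p$. In particular, at each time at most one covering route uses an arc of $H$.

Call a site *clear* if it can be reached from the origin without using $H$. Call an arc clear if it leaves a clear site and is not in $H$.

*Step 1: at each time, at most one covering route uses a non-clear arc.* Otherwise, let $t$ be the first time at which two of them, $p$ and $p'$, do so. On any route, a maximal run of non-clear arcs starts at a clear site with an arc of $H$. The two current runs therefore start at different times. By minimality of $t$, the later run, say that of $p'$, starts at $t$.

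The run of $p$ starts with an arc of $\hat p$, and $\hat p$ cannot leave $p$ before time $t$. Indeed, consider a site they share during this run and before time $t$. If it is clear, the next arc of $p$ belongs to $H\subseteq\hat p$. If it is not clear, all its outgoing arcs are non-clear and covered, so by minimality of $t$ there is only one.

At time $t$, the arc of $p'$ belongs to $\hat p$. Thus $p$ and $p'$ are at the same clear site, and both leave it by an arc of $H$. This is impossible.

*Step 2: no arc $e'\ne e$ at the time of $e$ is clear.* Suppose that $e'$ is clear, and take a path from the origin that ends with $e'$ and avoids $H$. The count at a site is at least the count on any incoming arc. Multiplying the ratios $\exp(-x_l)$ along the path therefore gives
$$\frac{1+K_l^{e'}}{1+N_l}\ge\exp(-Th)=s^{-1/2}.$$
Hence $\mu(e)-f_l(e)\ge f_l(e')\ge s^{-1/2}-1/N_l$. For large $N$ we have $s\le N_l$, so $D_l\ge b(\sqrt s-1)\ge bh$, a contradiction.

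Steps 1 and 2 give $\mu(e)\ge w-1\ge2$. But then $D_l\ge bs\ge bh$, again a contradiction. This proves (11).

**Attainment.** Take $T=1$, an origin with $w$ outgoing links, and uniform $R$. For every team, link $1$ has travel cost $0$ and the other links have travel cost $M$. We first construct a lottery whose slacks between distinct links are strictly positive.

Choose $\lambda$ with $\lambda\sum_{m\ne l}a_{lm}\ge2$ for all $l$. In each of the following policy profiles, every team has a *main* link. Its other links have probability $1/M$ unless stated otherwise, and the main link has the remaining probability.

- In profile $0$, every team has main link $1$.
- In profile $(l,k)$, with $k\ge2$, team $l$ has main link $k$. Every other team has main link $1$ and gives link $k$ probability $e^{-\lambda M}$.

By Lemma 1, as $N\to\infty$ the slack of team $l$ for the pair $(k,k')$ in a profile $y$ tends to
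$$y_l(k)\big(F_l(k')-F_l(k)\big),\qquad F_l(k)=C_l(k)+\sum_ma_{lm}\log y_m(k).$$
Consider these limits for large $M$. All of them are $O(M)$, and those with $k$ not main are $O(1)$. In profile $0$, the slacks $(1,k')$ with $k'\ne1$ are $M-O(\log M)$. In profile $(l,k)$, we have $F_l(k)\le-M$ and $F_l(k')\ge-O(\log M)$ for $k'\ne k$. Team $l$'s slacks $(k,k')$ there are thus at least $M-O(\log M)$.

Give each profile $(l,k)$ a sufficiently small positive probability, independent of $M$, and give profile $0$ the rest. Fix $M$ large. For large $N$, all slacks between distinct links then exceed a positive constant, and the expected subsidy is bounded.

Finally, the $w$ links form a gate with $\epsilon=0$. By (6), the withholding lottery has slacks at least $-O(\log\log N)$. Run it with probability $\kappa/\log\log N$, and otherwise run the lottery just constructed. Slacks are linear in the lottery, so for a small fixed $\kappa>0$ the mixture is a CE. By Lemma 3, its expected subsidy per driver has order $\log N/\log\log N$. ∎

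### C. Proof of Theorem 3

If $\rho>0$, take a one-step game with $w>1+1/\rho$ links out of a common origin. By Theorem 1, the withholding lottery is a CE with unbounded subsidy. In each draw, some team uses one link with probability tending to one, whereas $Q^*$ is positive on all links. Hence both conclusions fail.

If $\rho=0$, boundedness follows from Theorem 1. For convergence, we adapt the convexity argument of [7], [8] to the unbounded tax, one team at a time. Order the teams so that $A$ is lower triangular. We prove by induction on $l$ that the flows $f_l$ converge and that $x_l(e)\to-\log Q_l^*(e)$ in $L^1$.

We first show that
$$\sum_{p\in\mathcal P_l}\exp(-x_l(p))\le1+O(1/N).\tag{12}$$
Let $Y(v)$ be the corresponding sum over paths from the origin to a site $v$ at time $t$. For $\kappa\ge1$,
$$(K_l^{e^-}+\kappa)\exp(-x_l(e))\le K_l^e+\kappa.$$
Summing over incoming arcs and using induction on $t$ gives $(1+N_l)Y(v)\le K_l^v+|\mathcal V|^t$. Summing over the sites at time $T$ proves (12).

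By the induction hypothesis, $u_l(e)\to-\sum_mb_{lm}\log Q_m^*(e)$ in $L^1$. Substitute this into (9) and use (3), noting that $f_l$ is an average of route indicators. We obtain $\mathbb EG\le\mathbb E\zeta(p)+o(1)$ for each $p\in\mathcal P_l$, where

$$G=\sum_ef_l(e)\log\frac{K_l^e/K_l^{e^-}}{Q_l^*(e)},\qquad \zeta(p)=-x_l(p)-\log Q_l^*(p).$$

Averaging over $p$ with weights $Q_l^*(p)$ and using (12) gives

$$\mathbb EG+\sum_pQ_l^*(p)\,\mathbb E\big[\exp\zeta(p)-1-\zeta(p)\big]\le o(1).$$

The variable $G$ is a sum, with weights $K_l^v/N_l$, of relative entropies between the empirical split at $v$ and $Q_l^*$. Both terms on the left are therefore nonnegative and tend to zero.

From the first term, Pinsker's inequality and forward induction in time show that $f_l(e)$ converges in probability to its value under $Q_l^*$. This value is positive for $e\in\mathcal A_l$, so $x_l(e)\to-\log Q_l^*(e)$ in probability.

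From the second term, $\zeta(p)\to0$ in $L^1$, because $\exp\zeta-1-\zeta$ vanishes only at zero and grows at least linearly at infinity. Since $0\le x_l(e)\le x_l(p)$ for $e\in p$, the variables $x_l(e)$ are uniformly integrable. They therefore converge in $L^1$, which completes the induction. ∎
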